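# A Short Convergence Proof for NEXT with Nonlinear Consensus, and a Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kao and Subramanian replace the averaging step of the NEXT algorithm by a nonlinear one, built from time-varying and agent-dependent bi-Lipschitz transformations and a free choice within a shrunk convex hull. Their main theorem asserts that the nodes asymptotically agree and that all limit points are stationary. We show that the second assertion is false in the stated generality, already for two nodes with strongly convex quadratic objectives. We then give one short, self-contained proof of a corrected theorem. Agreement holds in full generality. Stationarity holds if the transformations are uniformly smooth, which includes the shrunk convex hull scheme itself. It also holds for all bi-Lipschitz transformations, and for the shrunk cube hull, if coordinate-wise mixtures of the nodes' directions are descent directions. The proof follows the largest value of the linearized objective over the hull of the iterates, so it needs no conserved average.

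**Keywords:** Nonlinear consensus, distributed optimization, gradient tracking, Lyapunov function

## 1 Introduction

A consensus scheme lets the nodes of a network agree on a variable through exchanges with their neighbors, and distributed optimization algorithms interleave such a scheme with local descent. The NEXT algorithm of Di Lorenzo and Scutari [3] does this for non-convex objectives, using convex surrogates and gradient tracking. Kao and Subramanian [5] proposed a much larger class of consensus steps for NEXT, in which each node averages after a coordinate-wise transformation of its choice, with weights that need not be column stochastic. Their main result [5, Theorem 9] and its two precursors [5, Theorems 5 and 8] claim asymptotic agreement and stationarity of all limit points.

The argument in [5] obtains agreement by following extreme values hop by hop through the graph. For stationarity it defers to [3], where the analysis follows the average of the iterates. A nonlinear consensus step does not preserve that average. For linear schemes that are not doubly stochastic, the usual remedy is a time-varying weighted average, obtained from push-sum weights [10] or from limits of matrix products [8, 9, 12]. Nonlinear gossip has been analyzed by the ODE method in [6]. Obstructions caused by non-affine aggregation of gradients are studied, in a different model, in [2].

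This paper asks whether the theorem of [5] has a direct proof, and makes two contributions. The first is negative: **the theorem cannot be proved at its stated strength, because it is false** (Example 3). The second is a short proof of a corrected statement (Theorem 4). Under the standing assumptions of NEXT, it gives the agreement claim of all three theorems and the whole of [5, Theorem 8]. It gives the stationarity claim of [5, Theorems 5 and 9] under either of two additional hypotheses. The simplification comes from a Lyapunov function that depends on the hull of the iterates. Its decrease follows from one chain of three inequalities, the same for every scheme. There is no hop-by-hop estimate, no infinite matrix product, and no appeal to a result of [3] or [5]. The separate DGD rate bound in [5] is not considered here.

Several ingredients are known, and we reprove those that we use. The shrinking hull serves as a Lyapunov function for pure consensus in [7], and a maximum over the nodes is used for convex problems in [11]. Coordinate-dependent weights, paired with a coordinate-wise descent condition, appear in Tsitsiklis, Bertsekas and Athans [12], the closest antecedent of our second hypothesis. Writing a nonlinear mean with state-dependent linear weights is a common device, and our Taylor estimate parallels the DGD analysis in [5]. The best-response and tracking estimates are standard [3, 4], the contraction of the span is the classical Markov–Doeblin argument, and the last step is the usual excursion argument [1]. To our knowledge, the counterexample and the use of the Lyapunov function (5) are new.

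Section 2 fixes the model. Section 3 describes the schemes and gives the counterexample. Section 4 states the corrected theorem and its applications, and Section 5 concludes. The proofs are in the appendices.

## 2 Models and Assumptions

### 2.1 Distributed Optimization Setup

The nodes $1,\dots,n$ of a connected undirected graph cooperate to solve
$$\min_{x\in\mathcal K}\ F(x)=\sum_{i=1}^n f_i(x),$$
where each $f_i$ is $C^1$. A point $x\in\mathcal K$ is *stationary* if $\nabla F(x)^\top(w-x)\ge0$ for all $w\in\mathcal K$.

**Assumption A.** The set $\mathcal K\subseteq\mathbb R^d$ is closed and convex, and $F$ is coercive on it. Each $\nabla f_i$ is bounded and $L$-Lipschitz on $\mathcal K$.

Let $Nb(i)$ consist of node $i$ and its neighbors, and let $J=\frac1n\mathbf 1\mathbf 1^\top$. We fix a doubly stochastic matrix $W$ with $W_{ij}=0$ for $j\notin Nb(i)$ and $\beta:=\|W-J\|_2<1$.

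### 2.2 The NEXT Algorithm

Node $i$ has a differentiable surrogate $\tilde f_i(\cdot\,;x)$ of $f_i$ at each $x\in\mathcal K$. The surrogates, step sizes $\alpha[t]$ and tolerances $\epsilon[t]$ satisfy the standing assumptions of [3].

**Assumption F.** There is $\tau>0$ such that, for all $i$ and all $x,u\in\mathcal K$:

- **(F1)** $\tilde f_i(\cdot\,;x)$ is $\tau$-strongly convex on $\mathcal K$;
- **(F2)** $\nabla\tilde f_i(x;x)=\nabla f_i(x)$, the gradient being in the first argument;
- **(F3)** $\nabla\tilde f_i(u;\cdot)$ is $L$-Lipschitz on $\mathcal K$.

**Assumption S.** We have $\alpha[t]\in(0,1]$, $\sum_t\alpha[t]=\infty$, $\sum_t\alpha[t]^2<\infty$ and $\sum_t\alpha[t]\epsilon[t]<\infty$.

The direction that node $i$ computes at $x$ from an estimate $g$ of $\nabla F(x)$ is
$$\Delta_i(x,g):=\operatorname*{argmin}_{u\in\mathcal K}\Big\{\tilde f_i(u;x)+(g-\nabla f_i(x))^\top u\Big\}-x .$$
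We abbreviate $\Delta_i(x):=\Delta_i(x,\nabla F(x))$.

NEXT starts from $x_i[0]\in\mathcal K$ and $y_i[0]=\nabla f_i(x_i[0])$. At time $t$, node $i$ first forms
$$z_i[t]=x_i[t]+\alpha[t]\big(\Delta_i(x_i[t],ny_i[t])+\xi_i[t]\big)\in\mathcal K,\qquad\|\xi_i[t]\|\le\epsilon[t],\tag{1}$$
where $\xi_i[t]$ is the error made in solving the subproblem. It then obtains $x_i[t+1]$ from a consensus step, and sets
$$y_i[t+1]=\sum_jW_{ij}y_j[t]+\nabla f_i(x_i[t+1])-\nabla f_i(x_i[t]).\tag{2}$$

**Remark 1.** The list of assumptions in [5] omits Assumption S, and asks of the surrogates only convexity, coercivity and (F2). The proofs there invoke the analysis of [3], so we read the theorem as including Assumptions F and S.

The shorter list is insufficient even for one node. Take $\mathcal K=[-1,1]$, $f_1(x)=x$ and $\tilde f_1(u;x)=u+(u-x)^2/(2w(x))$, with $w(x)=x/2$ for $x>0$ and $w(x)=1$ otherwise. From $x[0]=1$, exact NEXT gives $x[t+1]=(1-\alpha[t]/2)x[t]$, which tends to the non-stationary point $0$.

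We also set to zero the regularizer $G$ that appears in the subproblem of [5], since it is absent from the problem and from the definition of stationarity there.

### 2.3 Ensembles and Their Hulls

An ensemble is a list $V=(v_1,\dots,v_n)$ of points of $\mathbb R^d$, such as $X[t]=(x_i[t])_i$, $Z[t]=(z_i[t])_i$ or $\Delta(x)=(\Delta_i(x))_i$. We write $V_l\in\mathbb R^n$ for the vector of its $l$-th coordinates and $V-c$ for $(v_i-c)_i$. Its norm and span are
$$\|V\|_\infty=\max_i\|v_i\|_\infty,\qquad sp(V)=\max_{i,j}\|v_i-v_j\|_\infty .$$
Its convex hull is $co(V)$, and its cube hull is $cb(V)=\prod_l[\min_iv_{i,l},\max_iv_{i,l}]$.

For a compact convex set $S$ with centroid $m$, the shrunk set is $\delta\circ S=(1-\delta)m+\delta S$. A *box* is a product of closed, possibly unbounded, intervals. Inequalities between matrices are entrywise.

## 3 Nonlinear Consensus Schemes

### 3.1 Linearizing the Consensus Step

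At time $t$, node $i$ selects a map $\varphi_{i,t}$ that applies a scalar function $\varphi_{i,t,l}$ to coordinate $l$. The selection may depend on the past.

**Assumption T.** Each $\varphi_{i,t,l}$ is strictly monotone on a nondegenerate interval containing the $l$-th projection of $\mathcal K$. It is $L_+$-Lipschitz and its inverse is $L_-$-Lipschitz, for fixed $L_+,L_-\ge1$.

Fix $\delta\in[0,1)$. The schemes of [5] are:

- **(N1)** $\varphi_{i,t}(x_i[t+1])=\sum_jW_{ij}\,\varphi_{i,t}(z_j[t])$;
- **(N2)** $\varphi_{i,t}(x_i[t+1])\in\delta\circ co\{\varphi_{i,t}(z_j[t]):j\in Nb(i)\}$;
- **(N3)** $x_i[t+1]\in\delta\circ cb\{z_j[t]:j\in Nb(i)\}$.

Theorem 5 of [5] concerns (N1), Theorem 9 concerns (N2), and Theorem 8 concerns (N2) with identity transformations. Scheme (N3) is presented in [5, Section 5.1] as an application of Theorem 9.

As in [5], the run is taken to be well defined, that is, $x_i[t]\in\mathcal K$ throughout. This is automatic if $\mathcal K$ is a box. For (N1) and (N2) it is also automatic if every $\varphi_{i,t}(\mathcal K)$ is convex.

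We call the transformations *uniformly smooth* if the derivatives $\varphi_{i,t,l}'$ exist and are $M$-Lipschitz for a single constant $M$. A uniform bound on second derivatives, which [5] assumes for DGD, is sufficient.

**Lemma 2.** *Under Assumption T, for each of the three schemes there is $\eta\in(0,1]$ such that, for all $t$ and $l$,*
$$X_l[t+1]=A_l[t]\,Z_l[t]\quad\text{for some row stochastic }A_l[t]\ge\eta W.\tag{3}$$
*For (N1) and (N2) with uniformly smooth transformations, moreover,*
$$\operatorname{dist}_\infty\big(x_i[t+1],\,co(Z[t])\big)\le\tfrac12ML_-\,sp(Z[t])^2.\tag{4}$$

*Proof.* See Appendix A. ∎

### 3.2 Stalling at a Non-stationary Point

The weights in (3) depend on the coordinate. A convex combination of descent directions is a descent direction, but this can fail when each coordinate uses its own weights.

**Example 3.** Let $n=d=2$, $\mathcal K=[-4,4]^2$, $W=J$, and
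$$f_i(x)=\tfrac12x^\top Q_ix-\tfrac12\mathbf 1^\top x,\qquad Q_1=\begin{pmatrix}1&2\\2&5\end{pmatrix},\quad Q_2=\begin{pmatrix}5&2\\2&1\end{pmatrix}.$$
Both matrices are positive definite. Use the surrogates $\tilde f_i(u;x)=f_i(u)$, exact subproblem solutions, and any step sizes satisfying Assumption S. Let every $\varphi_{i,t,l}$ be the piecewise linear bijection of $[-4,4]$ through
$$(-4,-4),\quad(0,0),\quad(3,1),\quad(4,4).$$
All assumptions above and all those listed in [5] hold, with $L_+=L_-=3$.

Start at $x_1[0]=x_2[0]=0$. We claim that $x_i[t]=0$ and $y_i[t]=-\frac12\mathbf 1$ for all $t$. This is true at $t=0$. If it is true at time $t$, node $i$ minimizes $\frac12u^\top Q_iu-\mathbf 1^\top u$ over $\mathcal K$. Since $Q_1^{-1}\mathbf 1=(3,-1)$ and $Q_2^{-1}\mathbf 1=(-1,3)$ lie in $\mathcal K$,
$$z_1[t]=\alpha[t](3,-1),\qquad z_2[t]=\alpha[t](-1,3).$$
The transformed points are $\alpha[t](1,-1)$ and $\alpha[t](-1,1)$, whose midpoint is $0$. Hence (N1) gives $x_i[t+1]=0$, and (2) leaves $y_i$ unchanged.

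The same choice is allowed by (N2) for every $\delta$. It is allowed by (N3) for $\delta\ge\frac12$, because the shrunk cube hull is $\alpha[t]\,[1-2\delta,1+2\delta]^2$.

The iterates therefore stay at the interior point $0$, where $\nabla F(0)=-\mathbf 1\ne0$. This disproves Theorems 5 and 9 of [5], as well as the convergence claim for the shrunk cube hull. ∎

Smoothness of each individual transformation does not help. Take a smooth $\psi$ with $\psi'>0$, $\psi(3)=1$, and $\psi(u)=u$ outside $(0,4)$. The smooth maps $\varphi_{i,t,l}(u)=\alpha[t]\,\psi(u/\alpha[t])$ satisfy Assumption T and produce the same run.

## 4 Convergence of NEXT with Nonlinear Consensus

### 4.1 The Corrected Theorem

Example 3 combines two features: transformations that bend at the scale of the step size, and directions whose cube hull contains a non-descent direction. Excluding either one restores convergence.

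**Theorem 4.** *Let Assumptions A, F, S and T hold, and run NEXT with (N1), (N2) or (N3). Then $\sum_tsp(X[t])^2<\infty$, so the nodes asymptotically agree. Suppose in addition that one of the following holds:*

- ***(a)*** *the scheme is (N1) or (N2), and the transformations are uniformly smooth;*
- ***(b)*** *at every non-stationary $x\in\mathcal K$, all $v\in cb(\Delta(x))$ satisfy $\nabla F(x)^\top v<0$.*

*Then the sequences $\{x_i[t]\}_t$ are bounded, and all their limit points are stationary.*

*Proof.* See Appendix C. ∎

To describe the proof, let $H=co$ in case (a) and $H=cb$ in case (b). Linearize $F$ at the iterate $c[t]:=x_1[t]$ of one node, and take the worst value over the hull:
$$\Phi[t]:=F(c[t])+\max_{v\in H(X[t])}\nabla F(c[t])^\top(v-c[t]).\tag{5}$$
The consensus step does not increase $\Phi$, because it stays in the hull. The descent step decreases $\Phi$, because the whole hull of the directions points downhill. Both statements hold up to summable errors.

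### 4.2 Application: Convex Hulls, $p$-means and Cube Hulls

**Corollary 5.** *Under Assumptions A, F, S and T, all conclusions of Theorem 4 hold in each of the following cases.*

1. *The scheme is (N2) with identity transformations. This is [5, Theorem 8].*
2. *The scheme is (N1) or (N2), $\mathcal K$ is a compact subset of $(0,\infty)^d$, and $\varphi_{i,t,l}(u)=u^p/p$ with bounded nonzero exponents $p=p_{i,t,l}$. These are the $p$-means; the factor $1/p$ does not affect the update.*
3. *The scheme and transformations are arbitrary, $\mathcal K$ is a box, and the surrogates are separable: $\tilde f_i(u;x)=\sum_l\tilde f_{i,l}(u_l;x)$.*
4. *The scheme and transformations are arbitrary, and $\Delta_i(x)$ does not depend on $i$.*

*Proof.* See Appendix D. ∎

Case 3 does not require separable objectives. For instance, the proximal linearization
$$\tilde f_i(u;x)=f_i(x)+\nabla f_i(x)^\top(u-x)+\tfrac{\tau_i}2\|u-x\|^2,$$
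which is the surrogate used in the simulations of [5], falls under case 3 on a box. If the $\tau_i$ are equal, it falls under case 4 for every $\mathcal K$.

## 5 Conclusion and Future Directions

Bi-Lipschitz transformations always preserve agreement in NEXT, but they can cancel its descent. Stationarity is recovered when the consensus step stays, up to second order, in a type of hull that preserves descent directions. One Lyapunov function then handles all the schemes. Hypotheses (a) and (b) are sufficient, and we do not claim that they are necessary. It would be interesting to determine how large $L_+L_-$ may be, in terms of the conditioning of the surrogates, before stalling becomes possible.

# Appendices

## A Proof of Lemma 2

We first show that each point of $\delta\circ S$, where $S$ is the convex hull of a list of at most $n$ points, is a convex combination of those points with all weights at least
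$$\theta:=(1-\delta)2^{-d-1}/n .$$
Let $\bar p$ be the arithmetic mean of the list, $m$ the centroid of $S$, and $k=\dim S\le d$. The case $k=0$ is trivial. Otherwise, the subset $\frac12(\bar p+S)$ has a fraction $2^{-k}$ of the $k$-dimensional volume of $S$, and its centroid is $\frac12(\bar p+m)$. The rest of $S$ has a centroid $m'\in S$. Hence
$$m=2^{-k-1}\bar p+2^{-k-1}m+(1-2^{-k})m'.$$
Since $m,m'\in S$, the term in $\bar p$ gives the claim. Applied to each coordinate separately, the claim proves (3) for (N3).

For (N1) and (N2), fix $i$ and $t$. We now have convex weights $\lambda_j\ge\theta W_{ij}$, *independent of $l$*, such that
$$\sum_j\lambda_j\big(\varphi(z_j)-\varphi(x)\big)=0,\tag{6}$$
where $\varphi=\varphi_{i,t,l}$, $z_j=z_{j,l}[t]$ and $x=x_{i,l}[t+1]$. Changing the sign of $\varphi$ if needed, assume that it is increasing.

Write $\varphi(z_j)-\varphi(x)=\sigma_j(z_j-x)$ with $\sigma_j\in[1/L_-,L_+]$. Then (6) becomes
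$$x=\frac{\sum_j\lambda_j\sigma_jz_j}{\sum_j\lambda_j\sigma_j},$$
which is (3) with $\eta=\theta/(L_+L_-)$. In particular $|z_j-x|\le sp(Z[t])$.

In the uniformly smooth case, expanding (6) around $x$ gives
$$\varphi'(x)\,\Big|\sum_j\lambda_jz_j-x\Big|\le\tfrac12M\,sp(Z[t])^2 .$$
Since $\varphi'(x)\ge1/L_-$ and the $\lambda_j$ do not depend on $l$, this proves (4). ∎

## B The Direction and Error Lemmas

**Lemma 6.** *Under Assumptions A and F:*

1. *$g^\top\Delta_i(x,g)\le-\tau\|\Delta_i(x,g)\|^2$, and hence $\|\Delta_i(x,g)\|\le\|g\|/\tau$;*
2. *$\Delta_i(x)=0$ if and only if $x$ is stationary;*
3. *$\Delta_i$ is Lipschitz on $\mathcal K\times\mathbb R^d$.*

*Proof.* Put $\Psi(u)=\nabla\tilde f_i(u;x)-\nabla f_i(x)+g$. This map is $\tau$-strongly monotone by (F1), and $\Psi(x)=g$ by (F2). The minimizer $u=x+\Delta_i(x,g)$ is characterized by
$$\Psi(u)^\top(w-u)\ge0\quad\text{for all }w\in\mathcal K .$$
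This gives part 2. Taking $w=x$ gives part 1, since
$$\tau\|u-x\|^2\le(\Psi(u)-g)^\top(u-x)\le-g^\top(u-x).$$
If $\hat\Psi$ and $\hat u$ correspond to $(\hat x,\hat g)$, the two characterizations give
$$\tau\|\hat u-u\|^2\le(\Psi(\hat u)-\Psi(u))^\top(\hat u-u)\le(\Psi(\hat u)-\hat\Psi(\hat u))^\top(\hat u-u).$$
By (F3) and Assumption A, $\tau\|\hat u-u\|\le2L\|\hat x-x\|+\|\hat g-g\|$, which proves part 3. ∎

Recall that $c[t]=x_1[t]$. Define the disagreement, the length of the descent step, and the tracking error by
$$s[t]=sp(X[t]),\qquad q[t]=\|Z[t]-X[t]\|_\infty,\qquad e[t]=\max_i\|ny_i[t]-\nabla F(c[t])\| .$$

**Lemma 7.** *Under Assumptions A, F, S and T, there is a constant $C$ such that, for all $i$ and $t<t'$,*
$$q[t]\le\alpha[t](C+\epsilon[t]),\qquad\|x_i[t']-x_i[t]\|_\infty\le s[t]+\sum_{k=t}^{t'-1}q[k].\tag{7}$$
*The sequences $q[t]$, $s[t]$, $e[t]$ and $\|x_i[t+1]-x_i[t]\|$ all belong to $\ell^2$.*

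*Proof.* We use one elementary fact about nonnegative sequences, for $p\in\{2,\infty\}$, an integer $D\ge1$ and $\rho\in[0,1)$:
$$a[t+D]\le\rho\,a[t]+b[t]\ \text{ for all }t,\quad b\in\ell^p\qquad\Longrightarrow\qquad a\in\ell^p.\tag{8}$$
Indeed, the $p$-norm $N$ of any initial segment of $a$ satisfies $N\le\sum_{t<D}a[t]+\rho N+\|b\|_p$.

Let $Y[t]$ and $\Gamma[t]$ be the matrices with rows $y_i[t]^\top$ and $\nabla f_i(x_i[t])^\top$. From (2), $JW=J$ and $Y[0]=\Gamma[0]$, we get $JY[t]=J\Gamma[t]$. Thus $E:=Y-J\Gamma=(I-J)Y$ satisfies
$$E[t+1]=(W-J)E[t]+(I-J)(\Gamma[t+1]-\Gamma[t]),$$
and, in the Frobenius norm,
$$\|E[t+1]\|\le\beta\|E[t]\|+\|\Gamma[t+1]-\Gamma[t]\|.\tag{9}$$
Since $\Gamma$ is bounded, (8) shows that $E$, and hence $Y$, is bounded. Lemma 6(1) and (1) now give the first bound in (7). By Assumption S, $q\in\ell^2$.

Iterating (3) gives
$$\|X_l[t']-PX_l[t]\|_\infty\le\sum_{k=t}^{t'-1}q[k],\qquad P:=A_l[t'-1]\cdots A_l[t].$$
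As $P$ is row stochastic, the second bound in (7) follows.

Since $W^k\to J$, we can fix $D\ge1$ with $W^D\ge J/2$. For $t'=t+D$ we then have $P\ge\kappa J$, where $\kappa=\eta^D/2$. The matrix $P-\kappa J$ is nonnegative with row sums $1-\kappa$, and $JX_l[t]$ has equal entries. Therefore
$$s[t+D]\le(1-\kappa)s[t]+2\sum_{k=t}^{t+D-1}q[k],$$
and $s\in\ell^2$ by (8).

By (7), the increments of each $x_i$ are in $\ell^2$, and hence so are those of $\Gamma$. Now (9) and (8) give $\|E\|\in\ell^2$. Finally, with $E_i$ the transposed $i$-th row of $E$,
$$ny_i-\nabla F(c)=nE_i+\sum_j\big(\nabla f_j(x_j)-\nabla f_j(c)\big),$$
so $e=O(\|E\|+s)$ is in $\ell^2$. ∎

## C Proof of Theorem 4

Agreement is part of Lemma 7. For the remaining claims, put $h(g,V)=\max_{v\in H(V)}g^\top v$. Explicitly,
$$h(g,V)=\max_i\,g^\top v_i\ \ \text{in case (a)},\qquad h(g,V)=\sum_l\max_i\,g_lv_{i,l}\ \ \text{in case (b)}.$$
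In both cases $h$ is continuous, and it is subadditive and positively homogeneous in each argument. Also,
$$|h(g,V)|\le\|g\|_1\|V\|_\infty,\qquad h(g,V-c)=h(g,V)-g^\top c .$$

Let $\gamma(x):=-h(\nabla F(x),\Delta(x))$. By Lemma 6, $\gamma$ is continuous on $\mathcal K$ and vanishes at stationary points. It is positive at all other points, by Lemma 6(1) and (2) in case (a) and by hypothesis in case (b).

**Descent.** Let $g[t]=\nabla F(c[t])$, a bounded sequence. We omit the index $t$, mark time $t+1$ by a superscript $+$, and write $\lesssim$ for an inequality up to an additive term that is absolutely summable over $t$. Then
$$\begin{aligned}
\Phi^+&=F(c^+)+h(g^+,X^+-c^+)\\
&\lesssim F(c)+g^\top(c^+-c)+h(g,X^+-c^+)\;=\;F(c)+h(g,X^+-c)\\
&\lesssim F(c)+h(g,Z-c)\\
&\lesssim F(c)+h(g,X-c)+\alpha\,h(g,\Delta(c))\;=\;\Phi-\alpha\gamma(c).
\end{aligned}$$
The three errors are as follows.

1. *Moving the base point.* Since $\nabla F$ is Lipschitz on the convex set $\mathcal K$ and $\|X^+-c^+\|_\infty\le s^+$, the error is $O(\|c^+-c\|^2+\|c^+-c\|\,s^+)$.
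2. *Consensus step.* In case (b) there is no error, because $cb(X^+)\subseteq cb(Z)$ by (3). In case (a) the error is $O((s+2q)^2)$, by (4) and $sp(Z)\le s+2q$.
3. *Descent step.* By (1) and Lemma 6(3), $\|Z-X-\alpha\Delta(c)\|_\infty=O(\alpha s+\alpha e+\alpha\epsilon)$. The error is of the same order.

Apart from $\alpha\epsilon$, which is summable by assumption, each term is a product of two $\ell^2$ sequences by Lemma 7 and Assumption S. All three errors are therefore summable.

Since $c[t]\in H(X[t])$, we have $\Phi[t]\ge F(c[t])\ge\min_{\mathcal K}F>-\infty$. Summing the descent inequality gives
$$\sup_tF(c[t])<\infty,\qquad\sum_t\alpha[t]\,\gamma(c[t])<\infty.\tag{10}$$
By coercivity $c[t]$ is bounded. Since $s[t]\to0$, every $x_i[t]$ is bounded and has the same limit points as $c[t]$.

**Limit points.** Suppose that a limit point $x^*\in\mathcal K$ is not stationary. Choose $r>0$ such that $\gamma\ge\gamma(x^*)/2>0$ on $\{x\in\mathcal K:\|x-x^*\|_\infty\le2r\}$. Let $\mathcal T$ be the set of times at which $c[t]$ lies in this set.

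By (10), $\sum_{t\in\mathcal T}\alpha[t]<\infty$. Hence $\sum_{t\in\mathcal T}q[t]<\infty$ by (7), and infinitely many times lie outside $\mathcal T$ because $\sum_t\alpha[t]=\infty$.

There are arbitrarily large $t$ with $\|c[t]-x^*\|_\infty\le r$. For such a $t$, let $t'$ be the first later time outside $\mathcal T$. By (7),
$$r\le\|c[t']-c[t]\|_\infty\le s[t]+\sum_{k\in\mathcal T,\ k\ge t}q[k].$$
The right side tends to $0$ as $t\to\infty$, a contradiction. ∎

## D Proof of Corollary 5

Case 1 satisfies (a) with $M=0$. In case 2, take a compact interval in $(0,\infty)$ containing all coordinates of points of $\mathcal K$. On it, $\varphi'(u)=u^{p-1}$ is bounded above and away from zero, and $\varphi''$ is bounded, uniformly in the exponents. So (a) holds.

In case 3, write $\mathcal K=\prod_l\mathcal K_l$ and $g=\nabla F(x)$. The subproblem splits into $d$ scalar problems, and the proof of Lemma 6 applies to each. It gives $g_l\Delta_{i,l}(x)\le-\tau\Delta_{i,l}(x)^2$, and it shows that $\Delta_{i,l}(x)=0$ exactly when $g_l(w-x_l)\ge0$ for all $w\in\mathcal K_l$. The last condition does not involve $i$, and at a non-stationary $x$ it fails for some $l$. Hence $\sum_l\max_ig_l\Delta_{i,l}(x)<0$, which is (b).

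In case 4, $cb(\Delta(x))$ is the single point $\Delta_1(x)$, so (b) follows from Lemma 6(1) and (2). ∎
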